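\documentclass[10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathcal{E}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\begin{center}
{\Large\bf A B\'ezout Theorem for Electrically Coupled\\[3pt] Hodgkin-Huxley Neurons}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The steady states of a network of neurons are often studied through polynomial simplifications of the Hodgkin-Huxley model, because B\'ezout's theorem then controls their number. The biophysical equations are transcendental. For $n$ cells, fewnomial theory bounds only their nondegenerate solutions, and the bound has size $2^{O(n^2)}$. In this work we prove a B\'ezout theorem for the biophysical equations with gap-junction coupling, for a class of channel kinetics that includes the original Hodgkin-Huxley and Morris-Lecar models. We first show that, for fixed channel types, positive leak and bounded cell parameters, every network has finitely many steady states, and at most $(2q+1)^n$ of them. At most $(q+1)^n$ are linearly stable. The integer $q$ does not depend on $n$, on the graph or on the nonnegative coupling strengths. For Boltzmann gates with commensurable slopes we then obtain explicit bounds, which need no bounds on the cell parameters and are sharp over that class. The method is a maximum principle for complex voltages, which gives an exact count of the complex solutions in a product of polygons. It also yields a homotopy that reaches every steady state, and an analytic discriminant. For general analytic bistable cells, finiteness fails already with three neurons.
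\end{abstract}

\paragraph{The Conductance-Based Model}
In the formalism of Hodgkin and Huxley (HH) \cite{HH}, each ionic current obeys Ohm's law, with a conductance controlled by voltage-dependent gates. The Morris-Lecar (ML) model \cite{ML} and many later models have the same form \cite{ET,Izh}. For $n$ electrically coupled cells with $r\ge1$ channel types the voltage equations are
\begin{equation}\label{model}
C_j\frac{dV_j}{dt}=-g_{j0}(V_j-E_{j0})-\sum_{k=1}^r g_{jk}\,o_{jk}\,(V_j-E_{jk})-(LV)_j,
\qquad (LV)_j=\sum_{l\ne j}w_{jl}(V_j-V_l),
\end{equation}
for $j=1,\dots,n$. Throughout, $C_j>0$, $g_{j0}>0$, $g_{jk}\ge0$, $E_{jk}\in\R$ and $w_{jl}\ge0$. The weights need not be symmetric. A constant applied current $J_j$ is included by adding $J_j/g_{j0}$ to the leak reversal potential $E_{j0}$. The same equations describe a single neuron with $n$ compartments.

The open fraction $o_{jk}$ is a finite product of gate variables, with repetitions allowed. A gate is a finite irreducible Markov scheme whose rates depend on $V_j$. Its variable is the probability of a nonempty proper set of open states. Let $\E$ be the set of quotients of two nonempty finite sums $\sum c\,e^{\lambda V}$ with $c>0$ and $\lambda\in\R$. This set contains the constant, exponential and sigmoid rates. Let $\ell(u)=u/(1-e^{-u})$ be the so-called linoid function. We allow two kinds of gate:
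\begin{itemize}
\item[(G1)] any scheme whose nonzero rates belong to $\E$;
\item[(G2)] a two-state gate with one rate in $\E$ and the other equal to $S(V)\,\ell(\lambda(V-\theta))$, where $S\in\E$, $\lambda\in\R\setminus\{0\}$ and $\theta\in\R$.
\end{itemize}
All rates of a gate may be multiplied by a common positive $C^1$ function of $V$, so time constants are unrestricted. A gate may also be instantaneous, that is, always equal to its stationary value.

In the HH model the sodium inactivation gate is of kind (G1), and the two activation gates are of kind (G2). A \emph{Boltzmann gate}, with stationary value $1/(1+e^{-(V-\theta)/s})$ and slope factor $s\neq0$, is of kind (G1). Both gates of the ML model are Boltzmann gates.

\paragraph{Stationary points in the conductance-based system}
A neuron may rest at a low voltage or remain on a depolarized plateau, and a network may hold many patterns of such states. These patterns are steady states of (\ref{model}). Let $P_k(V)\in(0,1]$ be the stationary open fraction of channel type $k$ at voltage $V$. The steady states correspond exactly to the real solutions of
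\begin{equation}\label{steady}
F_j(V):=I_j(V_j)+(LV)_j=0,\qquad
I_j(v)=g_{j0}(v-E_{j0})+\sum_{k=1}^r g_{jk}P_k(v)(v-E_{jk}).
\end{equation}
We call a steady state \emph{stable} if all eigenvalues of the linearization of the full system, gates included, have negative real part.

Hanan, Mehta, Moroz and Pouryahya \cite{HMMP} studied the corresponding problem for the cubic Fitzhugh-Nagumo (FHN) model. Using the Discriminant Variety method \cite{LR}, they partitioned the parameter space of three coupled cells according to the number of steady states. They turned to a simplified model because of the difficulty of the HH equations, and they suggested that the method extends to other models with polynomial-like nonlinearity, among them the ML model. This raises the question of how far (\ref{steady}) really behaves like a polynomial system. An exponential substitution makes the Kuramoto equations algebraic \cite{CDM}. It does not do so here, since the voltages occur both linearly and in exponents.

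For weak coupling, the nondegenerate steady states of the separate cells persist \cite{MS}. For arbitrary coupling, the general tool is Khovanskii's theorem \cite{Kho}; see \cite{LN} for a recent account. It states that $n$ polynomial equations of degrees $\delta_j$, in $n$ real variables and $N$ exponentials of linear forms, have at most $2^{N(N-1)/2}(1+\sum\delta_j)^N\prod\delta_j$ nondegenerate solutions. Lagarias and Trajkovi\'c \cite{LT} obtained bounds of this type for the operating points of transistor circuits. The fewnomial bound of Bihan and Sottile \cite{BS} also has a quadratic exponent. For cells with a leak and one Boltzmann gate, Khovanskii's bound is $2^{n(n+1)/2}(2n+1)^n$, which is $21952$ for $n=3$. It does not exclude a continuum of steady states. We know of no earlier finiteness theorem or singly exponential bound for (\ref{steady}) with non-monotone currents and arbitrary coupling.

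Below we prove both (Theorem~\ref{main}). For the cells just mentioned, the maximum number of steady states is exactly $3^n$ (Theorem~\ref{sharp}), the B\'ezout number of the FHN network. The reason is easy to see in this case. Shifting the voltage by an imaginary period $iY$ of the gate leaves the conductance real and positive, while the driving force $V-E$ gains the imaginary part $Y$. The current therefore points out of the strip $|\Im V|<Y$. The coupling only pulls each voltage towards the others, so no complex solution can cross the boundary of the strip as the coupling is switched on.

The ingredients have classical sources. Convex invariant regions for diffusive systems are due to Weinberger \cite{Wei} and to Chueh, Conley and Smoller \cite{CCS}. Zeros of exponential sums in one variable have long been counted in strips \cite{Lan}. Degree and homotopy methods for holomorphic systems appear in \cite{GZ}, and probability-one homotopies in \cite{CMY}. Following a real solution into the upper half-plane is familiar from the theory of Pick functions and vector Dyson equations \cite{AEK}. The new point is that Ohm's law and the gating kinetics together provide convex invariant regions in the plane of \emph{complex} voltage.

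\paragraph{Analytic tools}
A \emph{polygon} will mean a bounded open convex polygon $\Omega\subset\C$. An outer normal at $z\in\partial\Omega$ is a number $\nu$ with $|\nu|=1$ and $\Re(\bar\nu(z-\zeta))\ge0$ for all $\zeta\in\overline\Omega$. A meromorphic function $f$ on $\C$ is \emph{outward} on $\Omega$, with margin $\delta>0$, if it has no pole on $\partial\Omega$ and every $z\in\partial\Omega$ has an outer normal $\nu$ with
\[
\Re(\bar\nu f(z))\ge\delta .
\]
Poles inside $\Omega$ are allowed, and are always counted with multiplicity.

We use two standard facts \cite{Chi,AY}. Let $G$ be a holomorphic map to $\C^n$, defined near the closure of a bounded domain in $\C^n$, with no zero on the boundary. Then $G$ has finitely many zeros in the domain, because a compact analytic subset of a domain is finite. Moreover, its Brouwer degree is the sum of the multiplicities of these zeros, each of which is at least one.

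\begin{lemma}\label{count}
Let $f_1,\dots,f_n$ be outward on a polygon $\Omega$, and let $f_j$ have $p_j$ poles in $\Omega$. For all weights $w_{jl}\ge0$, the system $f_j(z_j)+(Lz)_j=0$, $1\le j\le n$, has exactly $\prod_j(p_j+1)$ solutions in $\Omega^n$, counted with multiplicity.
\end{lemma}

\begin{proof}
Fix $a\in\Omega$. For $z\in\partial\Omega$ and every outer normal $\nu$ at $z$ we have $\Re(\bar\nu(z-a))>0$. Hence the segment from $f_j(z)$ to $z-a$ avoids $0$, and $f_j$ has winding number one along $\partial\Omega$. By the argument principle, $f_j$ has $p_j+1$ zeros in $\Omega$.

Let $\Pi_j$ be the monic polynomial of degree $p_j$ whose zeros are the poles of $f_j$ in $\Omega$. For $0\le t\le1$ put
\[
G^t_j(z)=\Pi_j(z_j)\bigl(f_j(z_j)+t(Lz)_j\bigr).
\]
The map $G^t$ is holomorphic near $\overline\Omega^{\,n}$. If $z_j$ is a pole of $f_j$, then $G_j^t(z)=(\Pi_jf_j)(z_j)\ne0$. So the zeros of $G^1$ are exactly the solutions to be counted, with the same multiplicities.

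At a boundary point $z$ of $\Omega^n$, some $z_j$ lies on $\partial\Omega$ and all $z_l$ lie in $\overline\Omega$. With the normal provided for $f_j$ at $z_j$,
\[
\Re\Bigl(\bar\nu\bigl(f_j(z_j)+t(Lz)_j\bigr)\Bigr)
=\Re(\bar\nu f_j(z_j))+t\sum_{l\ne j} w_{jl}\Re\bigl(\bar\nu(z_j-z_l)\bigr)>0 .
\]
Thus no $G^t$ vanishes on the boundary, and $G^1$ has the same degree as $G^0$. The map $G^0$ is a product of maps of one variable, so its degree is $\prod_j(p_j+1)$.
\end{proof}

The next lemma replaces the Routh-Hurwitz criterion by a necessary condition that involves only $F$. It says that at a stable state a small current, injected equally into all cells, raises every voltage.

\begin{lemma}\label{response}
At a stable steady state $V$, the matrix $DF(V)$ is invertible and all entries of $DF(V)^{-1}\mathbf 1$ are positive, where $\mathbf 1=(1,\dots,1)^T$.
\end{lemma}

\begin{proof}
The linearization has the form
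\[
C_j\dot v_j=-a_jv_j-b_j^T\xi_j-(Lv)_j,\qquad \dot\xi_j=A_j\xi_j+c_jv_j .
\]
Here $\xi_j$ collects the perturbations of the non-instantaneous gates of cell $j$, each with total probability zero. The schemes are irreducible, so the eigenvalues of $A_j$ have negative real part. For real $s\ge0$ define
\[
M(s)=L+\operatorname{diag}\bigl(C_js+a_j+b_j^T(s-A_j)^{-1}c_j\bigr).
\]
The derivative of the stationary gate vector with respect to $V_j$ is $-A_j^{-1}c_j$, so $M(0)=DF(V)$. If $M(s)v=0$ with $v\ne0$, then $v$ and $\xi_j=(s-A_j)^{-1}c_jv_j$ form an eigenvector with eigenvalue $s$. By stability, $M(s)$ is therefore invertible for all $s\ge0$.

The vector $u(s)=M(s)^{-1}\mathbf 1$ is continuous in $s$. It is positive for large $s$, since $su_j(s)\to1/C_j$. If it were not positive for all $s\ge0$, there would be an $s$ with $u(s)\ge0$ and $u_j(s)=0$ for some $j$. Row $j$ would then give $1=-\sum_{l\ne j}w_{jl}u_l(s)\le0$.
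\end{proof}

We now describe the gates at complex voltages. Write the stationary value of a gate as $m=\rho/(1+\rho)$. By Kirchhoff's tree formula \cite{Sch}, the stationary probabilities of an irreducible scheme are proportional to sums of products of its rates. The set $\E$ is closed under sums, products and quotients. Hence $\rho\in\E$ for a gate of kind (G1). For kind (G2), either $\rho$ or $1/\rho$ has the form $S(V)\ell(\lambda(V-\theta))$ with $S\in\E$. In both cases $\rho$ is meromorphic on $\C$, and finite and positive on $\R$. So the $P_k$ and $I_j$ are meromorphic on $\C$, are real on $\R$, and have no real poles.

Call a polygon $\Omega$ \emph{admissible} for a network if it is symmetric under complex conjugation, contains all the $E_{jk}$, and every $I_j$ is outward on it. This condition does not involve the weights. We write $\Omega^+=\Omega\cap\{\Im z>0\}$.

\begin{lemma}\label{admissible}
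Let $\Omega$ be admissible, and let $I_j$ have $q_j$ poles in $\Omega^+$. Then (\ref{steady}) has exactly $\prod_j(2q_j+1)$ solutions in $\Omega^n$, counted with multiplicity, and these include all steady states. At most $\prod_j(q_j+1)$ steady states are stable.
\end{lemma}

\begin{proof}
By symmetry $I_j$ has $2q_j$ poles in $\Omega$, so Lemma~\ref{count} gives the count. Suppose that the largest coordinate $V_j$ of a real solution exceeds all the reversal potentials. Then $I_j(V_j)>0$ and $(LV)_j\ge0$, which is impossible. The smallest coordinate is treated in the same way. Hence every steady state lies in $\Omega^n$, and there are finitely many.

Let $\delta$ be a common margin for the $I_j$, and let $0<\tau<\delta$. We claim that $I_j-i\tau$ is outward on the polygon $\Omega^+$. At boundary points that lie on $\partial\Omega$, the old normal gives the margin $\delta-\tau$. At the remaining boundary points $I_j$ is real, and the normal $-i$ gives the margin $\tau$. By Lemma~\ref{count}, the system $F(z)=i\tau\mathbf 1$ has exactly $\prod_j(q_j+1)$ solutions in $(\Omega^+)^n$, counted with multiplicity.

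Let $V$ be a stable steady state. By Lemma~\ref{response} and the inverse function theorem, this system has a solution
\[
z=V+i\tau\,DF(V)^{-1}\mathbf 1+O(\tau^2),
\]
which lies in $(\Omega^+)^n$ for small $\tau$. There are finitely many stable states, so one small $\tau$ serves for all of them and gives distinct solutions.
\end{proof}

It remains to find an admissible polygon. Incommensurable exponents have no common period, and linoid rates are not periodic at all. We use almost periods for the first difficulty, and we bend the sides of the strip slightly for the second.

\begin{lemma}\label{polygon}
Let finitely many gates of kinds (G1) and (G2) be given, and let $\eta>0$. There are arbitrarily large $Y$ and polygons $\Omega$, symmetric under conjugation, such that
\[
\{|z|<Y/2\}\subset\Omega\subset\{|z|<2Y\}
\]
and the stationary value $m(z)$ of each gate lies within distance $\eta$ of $[0,1]$ for all $z\in\partial\Omega$.
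\end{lemma}

\begin{proof}
Replacing $\rho$ by $1/\rho$ replaces $m$ by $1-m$. We may therefore assume that each gate has either $\rho=S$ or $\rho(z)=S(z)\ell(\lambda(z-\theta))$, with $S\in\E$.

\emph{Asymptotics.} As $\Re z\to\pm\infty$, one term dominates each exponential sum. So, uniformly in $\Im z$,
\begin{equation}\label{asy1}
S(z)=c_\pm e^{\mu_\pm z}(1+o(1)),\qquad c_\pm>0,\quad \mu_\pm\in\R .
\end{equation}
Also $\ell(u)\sim u$ as $\Re u\to+\infty$, and $\ell(u)\sim-ue^{u}$ as $\Re u\to-\infty$. For a gate of kind (G2) it follows that, as $\Re z\to\pm\infty$ and uniformly in $\Im z$,
\begin{equation}\label{asy2}
\rho(z)=c'_\pm\,\zeta e^{-\kappa_\pm\zeta}(1+o(1)),\qquad \zeta=\pm z,\quad c'_\pm>0,\quad\kappa_\pm\in\R .
\end{equation}
Let $\kappa_1>\dots>\kappa_h$ be the distinct positive values taken by the $\kappa_\pm$ of all these gates. If there are none, take $h=1$ and $\kappa_1=1$.

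\emph{The polygon.} For large $Y$ put $x_a=(\log Y)/\kappa_a$ for $1\le a\le h$, and put $x_0=x_1/2$ and $y_0=Y$. For $a=1,\dots,h$ in turn, let $y_a$ be the largest real number such that
\begin{equation}\label{phase}
\kappa_ay_a\equiv\pi/2\pmod{2\pi}
\end{equation}
and the segment from $(x_{a-1},y_{a-1})$ to $(x_a,y_a)$ has slope at most that of the preceding segment. For $a=1$ the preceding slope is taken to be $0$. Each $y_a$ lies less than $2\pi/\kappa_a$ below the continuation of the preceding segment. The ratios of the lengths $x_a-x_{a-1}$ do not depend on $Y$. By induction, $y_{a-1}-y_a=O(1)$ as $Y\to\infty$.

Let $\varphi$ be the even function that equals $Y$ on $[0,x_0]$, follows these segments, and continues the last one beyond $x_h$. It is concave, and its slopes are $O(1/\log Y)$. Hence $Y/2\le\varphi\le Y$ on $[-Y,Y]$ for large $Y$. The polygon
\[
\Omega_Y=\{x+iy:\ |x|<Y,\ |y|<\varphi(x)\}
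\]
satisfies the required inclusions. It is symmetric under conjugation and under $z\mapsto-z$.

\emph{The boundary values.} By Dirichlet's theorem on simultaneous approximation, there is a sequence $Y\to\infty$ along which $e^{i\mu Y}\to1$ for every exponent $\mu$ in the sums defining the functions $S$. Fix a gate, any subsequence, and points $z_Y\in\partial\Omega_Y$. We show that $\rho(z_Y)$ has a limit point in the arc $[0,\infty]$ of the Riemann sphere. Then $m(z_Y)$ has a limit point in $[0,1]$. Since the subsequence and the points are arbitrary, the lemma follows for all large $Y$ in the sequence. Passing to a further subsequence, we may assume that $\Re z_Y$ converges in $[-\infty,\infty]$.

Suppose that $\Re z_Y\to x\in\R$. Since $x_0\to\infty$, eventually $\Im z_Y=\pm Y$, and so $S(z_Y)\to S(x)>0$. This settles kind (G1). For kind (G2), the bound $|\ell(u)|\ge|u|/(1+e^{-\Re u})$ gives $\rho(z_Y)\to\infty$.

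Suppose that $\Re z_Y\to\pm\infty$. For kind (G1), (\ref{asy1}) shows that $\rho(z_Y)$ tends to $0$, $c_\pm$ or $\infty$. For kind (G2), put $\zeta=\pm z_Y\in\partial\Omega_Y$ and $\kappa=\kappa_\pm$. By conjugation we may assume $\Im\zeta\ge0$. Since $Y/2\le|\zeta|\le2Y$, (\ref{asy2}) gives
\[
\log|\rho(z_Y)|=\log Y-\kappa\Re\zeta+O(1).
\]
If this is unbounded, then $0$ or $\infty$ is a limit point. If it is bounded, then $\kappa>0$, so $\kappa=\kappa_a$ for some $a$ and $\Re\zeta=x_a+O(1)$. Hence $\Im\zeta=\varphi(\Re\zeta)=y_a+o(1)$ and $\arg\zeta\to\pi/2$. By (\ref{asy2}) and (\ref{phase}), the argument of $\rho(z_Y)$ tends to $0$ modulo $2\pi$. So $\rho(z_Y)$ has a positive limit point.
\end{proof}

\paragraph{Results}
We begin with the general statement. It applies in particular to networks of HH cells and ML cells, and to mixtures of the two.

\begin{theorem}\label{main}
Fix $r$ channel types built from gates of kinds (G1) and (G2), and fix $B\ge1$. There are a polygon $\Omega$ and an integer $q$ with the following property. Take any $n$, any weights $w_{jl}\ge0$, and any cells with
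\begin{equation}\label{bounds}
g_{j0}>0,\qquad 0\le g_{jk}\le Bg_{j0},\qquad |E_{jk}|\le B\qquad(0\le k\le r).
\end{equation}
Then $\Omega$ is admissible, and the number $q_j$ of poles of $I_j$ in $\Omega^+$ is at most $q$. Consequently:
\begin{itemize}
\item[(i)] the system (\ref{steady}) has exactly $\prod_j(2q_j+1)$ solutions in $\Omega^n$, counted with multiplicity;
\item[(ii)] the network has at most $\prod_j(2q_j+1)\le(2q+1)^n$ steady states, degenerate ones included;
\item[(iii)] at most $\prod_j(q_j+1)\le(q+1)^n$ of them are stable.
\end{itemize}
\end{theorem}

\begin{proof}
Put $\eta=1/(8rB)$. Each $P_k$ is a finite product of stationary gate values. Lemma~\ref{polygon}, applied with a small enough tolerance, therefore gives $Y>4(B+2rB^2)$ and a polygon $\Omega$ on whose boundary every $P_k$ is within $\eta$ of $[0,1]$. This polygon contains $[-B,B]$.

Let $z\in\partial\Omega$ and let $\nu$ be an outer normal at $z$. Since $\nu Y/2\in\overline\Omega$, we have $\Re(\bar\nu z)\ge Y/2$. Write $P_k(z)=\pi_k+e_k$ with $\pi_k\in[0,1]$ and $|e_k|\le\eta$, and put $\gamma_k=g_{jk}/g_{j0}\in[0,B]$. Then
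\[
\frac{I_j(z)}{g_{j0}}=\Bigl(1+\sum_{k=1}^r\gamma_k\pi_k\Bigr)z+\sum_{k=1}^r\gamma_ke_kz-E_{j0}-\sum_{k=1}^r\gamma_kP_k(z)E_{jk}.
\]
Using $|z|\le2Y$ and $|P_k(z)|\le2$, we obtain
\[
\frac{\Re(\bar\nu I_j(z))}{g_{j0}}\ \ge\ \frac Y2-2rB\eta Y-B-2rB^2\ =\ \frac Y4-B-2rB^2\ >\ 0 .
\]
So $\Omega$ is admissible. Let $q$ be the total number of poles of $P_1,\dots,P_r$ in $\Omega^+$. It is finite, and it depends only on the channel types and on $B$. Clearly $q_j\le q$, and Lemma~\ref{admissible} gives (i)--(iii).
\end{proof}

Any single network satisfies (\ref{bounds}) for some $B$. So \emph{every network (\ref{model}) has finitely many steady states}, even at its bifurcation values. The exponential order of the bound is correct as soon as one cell has three nondegenerate steady states, since $n$ weakly coupled copies then have at least $3^n$. A passive compartment has $q_j=0$, so adding any number of them does not change the products.

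When the exponents are commensurable, the constants become explicit and (\ref{bounds}) is not needed.

\begin{theorem}\label{sharp}
Suppose that for some $\sigma>0$ each $P_k(V)$ equals $R_k(e^{V/\sigma})$, with $R_k$ a rational function. Put $d_j=\sum\deg R_k$, the sum being over the $k\ge1$ with $g_{jk}>0$. For all conductances with positive leak, all reversal potentials and applied currents, and all weights $w_{jl}\ge0$, the network has at most
\[
\prod_{j=1}^n(2d_j+1)\ \text{ steady states, of which at most }\ \prod_{j=1}^n(d_j+1)\ \text{ are stable.}
\]
For all integers $d_1,\dots,d_n\ge0$ and every graph, there are cells with Boltzmann gates and positive weights on the edges of that graph for which both bounds are attained.
\end{theorem}

\begin{proof}
Take the rectangle $\Omega=\{|\Re z|<X,\ |\Im z|<2\pi\sigma\}$. On its horizontal sides $P_k(x\pm2\pi i\sigma)=P_k(x)$, and therefore
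\[
\pm\Im I_j(x\pm2\pi i\sigma)=2\pi\sigma\Bigl(g_{j0}+\sum_{k=1}^rg_{jk}P_k(x)\Bigr)\ge2\pi\sigma g_{j0}.
\]
Since $R_k$ maps $(0,\infty)$ into $[0,1]$, the values $R_k(0)$ and $R_k(\infty)$ lie in $[0,1]$. Hence $\pm I_j(\pm X+iy)/X$ converges as $X\to\infty$, uniformly for $|y|\le2\pi\sigma$, to a real number that is at least $g_{j0}$. So $\Omega$ is admissible for large $X$. The map $z\mapsto e^{z/\sigma}$ is injective on $\Omega^+$, so $P_k$ has at most $\deg R_k$ poles there. Thus $q_j\le d_j$, and Lemma~\ref{admissible} gives both bounds. The first holds with multiplicities.

For sharpness, scale the voltage so that $\sigma=1$. Given $d\ge0$, consider the cell with instantaneous gates and current
\[
I(V)=V+\sum_{k=1}^d\frac{V-4kT}{1+e^{(2k-1)T-V}} .
\]
For $a\in\{0,\dots,d\}$ and $|v-2a|<1$,
\[
\lim_{T\to\infty}\frac{I(Tv)}{T}=v+\sum_{k=1}^a(v-4k)=(a+1)(v-2a).
\]
For large $T$ the sign of $I$ therefore alternates along the $2d+2$ points $T(2a\pm\frac12)$, starting with a negative value. So $I$ has at least $2d+1$ real zeros. By the bound for $n=1$ there are no others, and all are simple. Exactly $d+1$ of them have $I'>0$, and these are stable. Take such a cell with $d=d_j$ at node $j$. The uncoupled network attains both bounds, and all its steady states are hyperbolic. They persist, with the same stability, for all small weights.
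\end{proof}

A Boltzmann gate with slope factor $s$ is a rational function of $e^{V/\sigma}$, of degree $|\sigma/s|$, whenever $\sigma/s$ is an integer. Theorem~\ref{sharp} thus covers every model made of Boltzmann gates with rational slope factors. The half-activation voltages may vary freely from cell to cell. Table~\ref{tab} lists some standard cases \cite{Izh,ET}.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|c|c|}
\hline
Cell model & Slope factors (mV) & $\sigma$ & $d_j$ & Steady states & Stable states\\
\hline
Persistent sodium & any $s$ & $|s|$ & 1 & $\le3^n$ & $\le2^n$\\
\hline
Persistent sodium and potassium & $15,\ 5$ & 15 & 4 & $\le9^n$ & $\le5^n$\\
\hline
Morris-Lecar & $9,\ 15$ & 45 & 8 & $\le17^n$ & $\le9^n$\\
\hline
\end{tabular}
\caption{Bounds for $n$ cells with positive leak, on any graph and at any nonnegative coupling. The first row is attained. We do not claim that the other two are attained by these particular models. The ML row corresponds to the usual parameters $V_2=18$ and $V_4=30$.}
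\label{tab}
\end{table}

The exact count in Theorem~\ref{main}(i) also carries two tools of polynomial system solving over to (\ref{steady}). The first is a homotopy that starts from single-cell problems and misses no steady state. The second is a discriminant variety for the number of steady states.

\begin{theorem}\label{tools}
Let $\Omega$ be admissible with common margin $\delta$, and put $D=\prod_j(2q_j+1)$.
\begin{itemize}
\item[(i)] For almost every $c\in\C^n$ with all $|c_j|<\delta$, the solutions in $\Omega^n$ of
\[
I_j(z_j)+t(Lz)_j=(1-t)c_j\quad(1\le j\le n),\qquad 0\le t<1,
\]
form $D$ disjoint smooth paths of nondegenerate solutions. Each path converges as $t\to1$ to a solution of (\ref{steady}), and every steady state is such a limit.
\item[(ii)] Let the parameter $p$ consist of the weights $w_{jl}\ge0$ and the potentials $E_{j0}$, the latter ranging over open intervals on which $\Omega$ stays admissible. There is a real analytic function $\Delta(p)$, not identically zero, which vanishes exactly when (\ref{steady}) has a multiple solution in $\Omega^n$. The number of steady states is constant on each connected component of $\{\Delta\ne0\}$.
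\end{itemize}
\end{theorem}

\begin{proof}
Let $U$ be the connected open set of those $z\in\Omega^n$ for which no $z_j$ is a pole of $I_j$.

(i) Put $H(z,t)=\det(\operatorname{diag}(I_j'(z_j))+tL)$. Each $I_j$ passes from negative to positive values on $\Omega\cap\R$, so there is a real point of $U$ at which all $I_j'$ are positive. At that point the matrix is strictly diagonally dominant. Hence $H(\cdot,t)\not\equiv0$ for each $t\ge0$. Every zero of $H$ in $U\times[0,1)$ therefore lies in one of the countably many sets
\[
\{\partial_z^\alpha H=0,\ \nabla_z\partial_z^\alpha H\ne0\},\qquad\alpha\in\mathbb N_0^n .
\]
These are smooth manifolds of real dimension $2n-1$. Their images under the smooth map $(z,t)\mapsto\bigl((I_j(z_j)+t(Lz)_j)/(1-t)\bigr)_j$, for $t<1$, have measure zero in $\C^n$. For $c$ outside these images, all solutions with $0\le t<1$ are nondegenerate.

The functions $I_j-(1-t)c_j$ are outward on $\Omega$. By Lemma~\ref{count} and its proof, there are $D$ solutions for every $t\in[0,1]$, counted with multiplicity, and the solutions $(z,t)$ form a compact subset of $U\times[0,1]$. The implicit function theorem now gives $D$ disjoint paths over $[0,1)$. The limit set of a path as $t\to1$ is a nonempty connected subset of a finite set, so it is one point. Each solution at $t=1$ has positive local degree, so it is approached by some path.

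(ii) The poles of $I_j$ do not depend on $p$. For complex $p$ near a given real value, the map $G^1$ from the proof of Lemma~\ref{count} still has no zero on the boundary of $\Omega^n$, and its zeros lie in $U$. The logarithmic residue formula \cite{AY} shows that the sum of a holomorphic function of $(z,p)$ over these zeros, with multiplicity, is holomorphic in $p$. Apply this to the powers of $\det DF$. By Newton's identities,
\[
\Delta(p)=\prod_{z\in\Omega^n,\ F(z)=0}\det DF(z),
\]
taken with multiplicity, is holomorphic near each real parameter value. It is real for real $p$, since conjugation permutes the solutions. It vanishes exactly when some solution is multiple. It is nonzero when all weights are zero and each $E_{j0}$ avoids the countably many values for which $I_j$ has a multiple zero.

Where $\Delta\ne0$, the $D$ solutions are distinct and depend continuously on $p$. The permutation induced on them by conjugation is then locally constant. Its fixed points are the steady states.
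\end{proof}

Finally, we show that the finiteness in Theorem~\ref{main} depends on the biophysical form of the current. It does not follow from analyticity and a cubic-like shape, nor from closeness to a conductance-based current on the real line.

\begin{proposition}\label{counter}
\leavevmode
\begin{itemize}
\item[(i)] There is a real analytic $f:\R\to\R$ with three simple zeros, which takes no value more than three times and satisfies $f(x)/x\to1$ as $x\to\pm\infty$, such that the three-cell system $f(x_j)+\sum_{l=1}^3(x_j-x_l)=0$ has a continuum of real solutions.
\item[(ii)] Let $I$ be a current as in (\ref{steady}) that has a zero with negative slope, and let $N\ge1$. There are smooth functions $\tilde I$, with $\tilde I-I$ compactly supported and arbitrarily small in $C^N(\R)$, for which some ring of identical cells with current $\tilde I$ and equal positive weights has a continuum of steady states.
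\end{itemize}
\end{proposition}

\begin{proof}
(i) Define $f=f(x)$ by
\begin{equation}\label{ex}
(x+3f)^3+576(4x+f)=64x^3 .
\end{equation}
The left side is a cubic in $f$ with positive derivative, so $f$ is well defined and analytic. For fixed $f$ the equation is cubic in $x$, so no value is taken more than three times. The zeros are the simple roots of $63x^3=2304x$. Dividing (\ref{ex}) by $x^3$ shows that $f(x)/x\to1$.

Substituting in (\ref{ex}), we find that $f(x)=c-3x$ if and only if
\[
x^3-cx^2+\bigl(\tfrac38c^2-1\bigr)x-c-\tfrac3{64}c^3=0 .
\]
For every small real $c$ this cubic has three real roots $x_1,x_2,x_3$, and their sum is $c$. Hence $f(x_j)+3x_j-(x_1+x_2+x_3)=0$ for each $j$. Different values of $c$ give different solutions.

(ii) We use a truncated Lindstedt series. Translate the voltage so that $I(0)=0>I'(0)$. For $\omega\in\R$, let $K_\omega$ be the linear operator on polynomials that multiplies the Chebyshev polynomial $T_a$ by $2\cos a\omega-2$. Then
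\[
(K_\omega W)(\cos\theta)=W(\cos(\theta+\omega))+W(\cos(\theta-\omega))-2W(\cos\theta).
\]
Fix $\omega$ with $\omega/\pi$ irrational. We look for polynomials $W_b$ and numbers $w_b$ such that
\[
W(t)=\varepsilon t+\sum_{b=2}^N\varepsilon^bW_b(t),\qquad w=\sum_{b=0}^{N-1}\varepsilon^bw_b
\]
make $R=wK_\omega W-I\circ W$ of size $O(\varepsilon^{N+1})$ in $C^N[-2,2]$. The first order gives $w_0=I'(0)/(2\cos\omega-2)>0$. At order $b\ge2$ we need
\[
(w_0K_\omega-I'(0))W_b+w_{b-1}(2\cos\omega-2)\,t
\]
to equal a polynomial that is already known. The operator $w_0K_\omega-I'(0)$ multiplies $T_a$ by $2w_0(\cos a\omega-\cos\omega)$, which is nonzero for $a\ne1$. The coefficient of $T_1=t$ is matched by $w_{b-1}$. So every order can be solved.

For each small $\varepsilon>0$, keep $W$ and $w$, and replace $\omega$ in $R$ by a number $\omega'\in(2\pi/n)\mathbb Z$, with $n\ge3$, so close to $\omega$ that the estimate on $R$ still holds. The map $W$ is a diffeomorphism of $[-2,2]$ onto its image, and the derivative of order $b$ of its inverse is $O(\varepsilon^{-b})$. Let $\chi$ be a fixed smooth function supported in $(-2,2)$ and equal to $1$ on $[-1,1]$. Put $\tilde I=I+(\chi R)\circ W^{-1}$, with the second term extended by zero. Then $\tilde I-I=O(\varepsilon)$ in $C^N(\R)$, and $\tilde I\circ W=wK_{\omega'}W$ on $[-1,1]$. For every $\theta$, the $n$-periodic sequence $V_j=W(\cos(\theta+j\omega'))$ therefore solves $\tilde I(V_j)+w(2V_j-V_{j-1}-V_{j+1})=0$.
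\end{proof}

Theorems~\ref{main}--\ref{tools} use the sign $w_{jl}\ge0$ of a physical gap junction, which corresponds to $g<0$ in the notation of \cite{HMMP}. They do not cover repulsive coupling or chemical synapses. Nor do they cover non-ohmic currents, calcium-dependent gates, or general gates with two linoid rates.

\end{document}
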